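# Bilateral Tensor Low-Rank Representation Admits Arbitrary Clusterings of Gaussian Subspace Data with Enough Frontal Slices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilateral tensor low-rank representation (BTLRR) clusters samples by applying the normalized cut to an affinity matrix formed from a minimizer of a convex program. We ask which clusterings the global minimizers of the noiseless program can produce. The data are $N$ samples of size $n_1\times n_3$, with $s$ samples from each of a bounded number of Gaussian tensor subspaces of dimension $r$, where $s=O(n_1)$ and $n_1=O(r)$. Fix the number $q$ of groups and let $N$ be large. If $n_3\ge CN/\sqrt{\log N}$, then with high probability *every* partition into $q$ groups is the unique normalized cut of some global minimizer. A constant number of frontal slices, divisible by four, already realizes every partition up to a prescribed small fraction of the samples, provided that neither the partition nor the competing cuts have small groups. The proofs use the harmonics that the absolute values in the affinity create along the tubes.

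**Key words.** bilateral tensor low-rank representation, subspace clustering, normalized cut, nonidentifiability

**MSC codes.** 62H30, 15A69, 60B20

## 1. Introduction

Low-rank representation [8] and its tensor version TLRR [16] cluster data by expressing each sample through the others. When the samples are linearly independent, the only such expression is the identity. To treat this case, Ding, Zhao, Yang, Zhou, and Ng [3] extended latent low-rank representation (LatLRR) [9] to tensors. For noiseless data $\mathcal X\in\mathbb R^{n_1\times N\times n_3}$, their BTLRR model is

$$\min_{\mathcal Z,\mathcal L}\ \|\mathcal Z\|_*+\|\mathcal L\|_*\quad\text{s.t.}\quad \mathcal X=\mathcal X*\mathcal Z+\mathcal L*\mathcal X. \tag{1.1}$$

The frontal slices $\mathcal Z^{(t)}$ of a minimizer give the affinity matrix

$$A=\frac1{2n_3}\sum_t\left(|\mathcal Z^{(t)}|+|\mathcal Z^{(t)}|^\top\right), \tag{1.2}$$

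with entrywise absolute values. The samples are then grouped by the normalized cut [12], whose objective is

$$\operatorname{NCut}_A(S_1,\dots,S_q)=\sum_{g=1}^q\left(1-\frac{\mathbf 1_{S_g}^\top A\mathbf 1_{S_g}}{\operatorname{vol}(S_g)}\right),\qquad \operatorname{vol}(S)=\mathbf 1_S^\top A\mathbf 1 .$$

Theorem 3.2 of [3] describes the minimizers of (1.1) in closed form. A natural strengthening would say that they cluster correctly, at least on the synthetic data of [3]:

$$\mathcal X=[\mathcal D_1*\mathcal T_1,\dots,\mathcal D_P*\mathcal T_P],\qquad \mathcal D_p\in\mathbb R^{n_1\times r\times n_3},\quad \mathcal T_p\in\mathbb R^{r\times s\times n_3}. \tag{1.3}$$

Here all entries of the factors are independent $\mathcal N(0,1)$, and $N=Ps$.

Some minimizers, such as those with $\mathcal Z=0$, determine no clustering. One could still hope that the minimizers that do determine one give an approximately correct answer. We show that this fails. Our contributions are as follows; the first two assume the size conditions (2.1), fixed $q$, and large $N$.

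- For $n_3\ge CN/\sqrt{\log N}$, with high probability every partition into $q$ groups is realized exactly, by both the normalized cut and its spectral relaxation.
- For cuts without small groups, approximate realization needs only a bounded $n_3$ divisible by four.
- When $n_3\to\infty$ with the other sizes fixed, with probability tending to one every partition has an almost perfectly block-diagonal affinity.

Section 2 gives notation, tools, and related work. Section 3 states the results, section 4 describes the construction, and section 5 concludes. The proofs are in the appendices.

## 2. Notations and preliminaries

### 2.1. Notations

We write $n=n_3$ and index frontal slices and frequencies by $\mathbb Z_n$. The Fourier slices of $\mathcal X$ are $\bar X_k=\sum_t e^{-2\pi\mathrm ikt/n}\mathcal X^{(t)}$. The product $*$ multiplies corresponding Fourier slices [7], and $\|\mathcal X\|_*=n^{-1}\sum_k\|\bar X_k\|_*$.

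The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\circ$ the entrywise product. A vector $u\in\mathbb C^N$ has blocks $u_p\in\mathbb C^s$, one for each true cluster, with *masses* $\mu_p(u)=\|u_p\|^2$. For $d\in\mathbb R^N$ we put $d(S)=\sum_{i\in S}d_i$.

Except in Proposition 3.4, we assume that for a fixed $K$,

$$2\le P\le K,\qquad s\le Kn_1,\qquad n_1\le Kr. \tag{2.1}$$

The positive constants $c,C$ may change from line to line. They never depend on $n_1,r,s,n$.

### 2.2. Preliminaries

The first lemma is the part of [3, Theorem 3.2] that we need.

**Lemma 2.1.** *Take frequencies $k\ne0,n/2$ that are distinct up to sign. For each, let $H_k$ be a nonnegative combination of the matrices $vv^*$, where $v$ runs over the right singular vectors in a skinny SVD of $\bar X_k$. Then a positive multiple of the tensor*

$$\mathcal Z^{(t)}=\sum_k\operatorname{Re}\big(e^{2\pi\mathrm ikt/n}H_k\big)$$

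*belongs to a global minimizer of* (1.1). *The affinity of $\mathcal Z$ is $n^{-1}\sum_t|\mathcal Z^{(t)}|$.*

*Proof.* Let $X=USV^*$ be a skinny SVD of one Fourier slice. The constraint gives

$$\operatorname{rank}X=\operatorname{tr}(X^\dagger XZ)+\operatorname{tr}(XX^\dagger L)\le\|Z\|_*+\|L\|_*.$$

Equality holds for the feasible pair $Z=VWV^*$, $L=U(I-W)U^*$ whenever $W$ is diagonal with entries in $[0,1]$. Scale the given weights into this interval, use conjugates at $-k$, and take $W=0$ elsewhere. The last claim follows from $(\mathcal Z^{(t)})^\top=\mathcal Z^{(-t)}$. ∎

Positive scaling does not affect the normalized cut. We call a matrix *attainable* if it is a positive multiple of the affinity of a global minimizer.

**Lemma 2.2 ([10, Corollary 17]).** *Let $f$ be a real function of any number of independent Haar unitary matrices of order $s$. If $f$ is $L$-Lipschitz in the joint Frobenius norm, then $\Pr(|f-\mathbb Ef|>t)\le2e^{-cst^2/L^2}$, with $c$ absolute.*

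We also use the following standard facts; see [1] for the first two.

- For probability measures $\nu,\nu_0$, we have $\mathbb E_\nu f\le \mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^f$.
- If changing the $i$th of several independent variables changes $f$ by at most $c_i$, then $\Pr(f>\mathbb Ef+t)\le\exp(-2t^2/\sum c_i^2)$.
- The unit sphere of $\mathbb R^N$ has a $\delta$-net of size at most $(3/\delta)^N$. For symmetric $M$, we have $\|M\|\le2\max|y^\top My|$ over a $1/4$-net.

### 2.3. Related works

**2.3.1. Matrix-based methods.** The closest work is that of Zhang, Lin, and Zhang [14]. They found all minimizers of noiseless LatLRR and showed that some do not solve the underlying rank problem. The follow-up [15] selects a sparse member of this set. These papers establish nonuniqueness but do not determine which partitions result. Clustering guarantees for other algorithms on random subspaces appear in [5, 11].

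Lemma 4.3 below borrows truncated quadratic weights from the dual certificates of phase retrieval [2]; see [13] for measurements in random bases. The residual correction in Appendix D follows the idea of Gross's golfing scheme [4].

**2.3.2. Tensor-based methods.** For independent tensor subspaces, the TLRR minimizer is unique and block-diagonal [16]. The paper [3] carries the solution formula of [14] over to tensors. We know of no earlier description of the clusterings that this solution set produces through (1.2).

## 3. Attainable clusterings

### 3.1. Exact realization

Let $D=\operatorname{diag}(A\mathbf 1)$. The spectral relaxation of the normalized cut uses the span of the eigenvectors for the $q$ smallest eigenvalues of $(D-A)y=\lambda Dy$. We call this span the *spectral embedding* when $\lambda_q<\lambda_{q+1}$.

**Theorem 3.1.** *Fix $K$ and $q\ge2$. There is $C=C(K,q)$ with the following property. Suppose that* (1.3) *and* (2.1) *hold, that $N\ge C$, and that*

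$$n_3\ge CN/\sqrt{\log N}.$$

*Then, with probability at least $1-e^{-\sqrt N/4}$, both statements below hold.*

(i) *Every partition of the samples into $q$ nonempty groups is the unique minimizer of $\operatorname{NCut}_A$ for some attainable $A$.*

(ii) *Every $q$-dimensional subspace of $\mathbb R^N$ that contains $\mathbf 1$ is the spectral embedding of some attainable $A$.*

The proof is in Appendix D.

*Remark 3.2.* The hypotheses eventually hold when $n_1,r,s,n_3$ grow in any fixed proportions with $P$ fixed. This includes the proportions $100:15:10:30$ of [3, Figure 1], without the noise added there.

It also includes sufficiently sampled independent subspaces, with $s>r$ and $n_1\ge Pr$. There the unique TLRR minimizer is block-diagonal, and the bilateral term alone introduces the false answers.

For $q=P$, choose a partition that splits each true cluster as evenly as possible. Some global minimizer then has a unique normalized cut with accuracy at most $1/P+1/s$.

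### 3.2. Realization with a bounded number of slices

Call a partition *$\beta$-balanced* if every group has at least $\beta N$ samples.

**Theorem 3.3.** *Fix $K$, $q\ge2$, and $0<\beta\le1/(2q)$. There is $C=C(K,q,\beta)$ with the following property. Suppose that* (1.3) *and* (2.1) *hold, that $N,n_3\ge C$, and that $4$ divides $n_3$.*

*Then, with probability at least $1-\beta$, the following holds for all $2\beta$-balanced partitions $S$ into $q$ groups simultaneously. There is an attainable $A$ such that every minimizer of $\operatorname{NCut}_A$ among $\beta$-balanced partitions into $q$ groups agrees with $S$, after relabeling, on more than $(1-\beta)N$ samples.*

The proof is in Appendix E. The required number of slices does not grow with $N$, so its order cannot be improved.

### 3.3. Interpretation

The affinities that prove these theorems are perturbations of rank-one matrices, and the prescribed cut wins by a small margin. With many more slices, a false partition can also look perfect.

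**Proposition 3.4.** *Fix any $n_1,r,s,P$ in* (1.3) *and any $\varepsilon>0$. With probability tending to one as $n_3\to\infty$, every partition has an attainable matrix that is entrywise within $\varepsilon$ of its zero–one same-group matrix.*

The proof is in Appendix F. All three results concern the set of minimizers. They do not say which minimizer a particular solver returns.

## 4. Proposed construction

For $0<k<n/2$, the slices $\bar X_k$ are independent. Up to a scalar, each has the law of $[D_1T_1,\dots,D_PT_P]$ with standard complex Gaussian factors. This law is invariant under permutations of the blocks and under right multiplication by block-diagonal unitary matrices.

We use the leading

$$R=\min\{n_1,\lceil\min(r,s)/2\rceil\}$$

right singular vectors $v_{k,1},\dots,v_{k,R}$, each with an independent uniform phase. By (2.1), $cN\le R\le s$.

**Lemma 4.1.** *For $k\ne0,n/2$,*

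$$\frac1R\sum_{a=1}^R\sum_{p=1}^P\mathbb E\log\frac1{\mu_p(v_{k,a})}\le C(K).$$

The proof is in Appendix A. Fix an index $a_0$ whose term is at most this average.

### 4.1. Harmonic families

Fix an integer $m$ and let $n>8m+2$. For $k$ coprime to $n$, call $\{\ell k:\ell=1,3,\dots,4m+1\}$ a *family*. Its frequencies differ from $0$ and $n/2$ and are distinct up to sign.

Each family shares a frequency, up to sign, with at most $C(m)$ others. At least $cn^{9/10}$ residues are coprime to $n$. Hence there are at least $c(m)n^{9/10}$ disjoint families, and their slices are independent.

Within one family, define the *carrier* $v=v_{k,a_0}$ and write $v_i=d_ie^{\mathrm i\phi_i}$ with $d_i>0$. Given the masses, its blocks are independent and uniform on spheres. In particular, the $\phi_i$ are independent, uniform, and independent of $d$.

Let $\Theta=\operatorname{diag}(e^{\mathrm i\phi_i})$. For $\ell=3,5,\dots,4m+1$ and weights $w_{\ell,a}\ge0$, set

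$$u_{\ell,a}=\Theta^{-\ell}v_{\ell k,a},\qquad W_\ell=\sum_{a\le R}w_{\ell,a}u_{\ell,a}u_{\ell,a}^*,\qquad \Gamma(w)=\sum_\ell\epsilon_\ell\operatorname{Re}W_\ell,$$

where $\epsilon_\ell=(-1)^{(\ell-1)/2}$. There are $m$ harmonics of each sign.

By invariance, the frames $(u_{\ell,a})_a$ are independent of one another and of $v$. We may represent them as

$$u_{\ell,a}=U_\ell\tilde u_{\ell,a}, \tag{4.1}$$

where the $U_\ell$ are independent Haar elements of $U(s)^P$, independent of the frames $\tilde u$ and of $v$.

For $h>0$, apply Lemma 2.1 with $H_k=vv^*$ and $H_{\ell k}=h\ell\,\Theta^\ell W_\ell\Theta^{-\ell}$. Reindexing $t$ shows that the matrix

$$A_{ij}=\frac\pi{2n}\sum_t\Big|d_id_j\cos\theta_{ijt}+h\sum_\ell\ell\operatorname{Re}\big(e^{\mathrm i\ell\theta_{ijt}}[W_\ell]_{ij}\big)\Big|,\qquad \theta_{ijt}=\frac{2\pi t}n+\phi_i-\phi_j, \tag{4.2}$$

is attainable.

### 4.2. Control of the affinity

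The sign of the carrier term is a square wave, which contains every odd harmonic. Each $W_\ell$ therefore enters (4.2) at first order. The alternating signs compensate for the restriction $w\ge0$.

**Lemma 4.2.** *Put $\eta_{ij}=h\sum_\ell\ell|[W_\ell]_{ij}|$ and $z_{ijt}=d_id_j|\cos\theta_{ijt}|$. Then*

$$A=dd^\top-E+h\Gamma(w)+h\Delta_1+\Delta_2. \tag{4.3}$$

*All terms are symmetric and continuous in $w$, and the following hold with $C=C(m)$.*

(i) *$E_{ij}=d_id_j\kappa(\phi_i-\phi_j)$, where $\kappa$ has period $2\pi/n$, satisfies $|\kappa|\le C/n^2$, and is $C/n$-Lipschitz. If $4$ divides $n$, then $E\succeq0$.*

(ii) *$\Delta_1=\sum_\ell\operatorname{Re}(G_\ell\circ W_\ell)$, where $G_\ell$ depends only on $v$ and has entries of modulus at most $C/n$.*

(iii) *$0\le[\Delta_2]_{ij}\le\frac\pi n\sum_t(\eta_{ij}-z_{ijt})_+\le C\eta_{ij}\big(\min\{1,\eta_{ij}/(d_id_j)\}+1/n\big)$.*

**Lemma 4.3.** *Given $K,q$ and $\delta>0$, there are $m$ and $N_0$ such that the following holds with probability at least $3/4$ when $N\ge N_0$. For every real symmetric $Y$ with $\operatorname{rank}Y\le2q$ and $\|Y\|\le1$, and each $\tau\in\{0,1\}$, some weights in $[0,1]$ satisfy*

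$$\|\Gamma(w)-(Y-\tau I)\|\le\delta.$$

These lemmas are proved in Appendices B and C.

## 5. Conclusion

In the regimes above, global optimality for noiseless BTLRR is compatible with arbitrary clusterings. A clustering guarantee must therefore use a rule for choosing among minimizers, either explicit or implicit in the solver.

Our constants are not evaluated, so the theorems are asymptotic. We have not shown that the number of slices in Theorem 3.1 is necessary. Whether a bounded number suffices for exact, unrestricted cuts is left open.

## Appendix A. Proof of Lemma 4.1

Put $b=\min(r,s)$, $b'=\max(r,s)$, and $M=Pb$. Let $\Sigma_p$ be the diagonal matrix of nonzero eigenvalues of $T_p^*T_p/b'$, and let $\Sigma=\bigoplus_p\Sigma_p$.

Take the SVD of each $T_p$. The right singular vectors of the slice then have the same masses as those of $G\Sigma^{1/2}$. Here $G\in\mathbb C^{n_1\times M}$ is standard Gaussian and independent of $\Sigma$, and the blocks have length $b$. In particular, the nonzero singular values are almost surely simple.

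Given $\Sigma$, the divergence of the law of $G\Sigma^{1/2}$ from that of $G$ is $n_1(\operatorname{tr}\Sigma-M-\log\det\Sigma)$. We have $\mathbb E\operatorname{tr}\Sigma=M$.

The Wishart determinant $\det(b'\Sigma_p)$ is distributed as a product of independent Gamma variables with shapes $b',\dots,b'-b+1$. A Gamma variable of shape $j$ has mean logarithm at least $\log j-1/j$. Thus

$$-\mathbb E\log\det\Sigma_p\le-\int_0^b\log(1-x/b')\,dx+\frac b{b'-b+1}\le\frac{2b^2}{b'}.$$

By (2.1), the mean divergence is at most $2K^2b^2$.

For $G$ itself, the leading right singular vectors form a Haar frame. Given $v_1,\dots,v_{a-1}$, the vector $v_a$ is uniform on the sphere of their orthogonal complement. For $a\le R$, this complement meets block $p$ in dimension at least $b-a+1\ge b/2$.

Hence $\mu_p(v_a)$ conditionally dominates a $\mathrm{Beta}(b-a+1,M-b)$ variable. Viewing this variable as an order statistic gives

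$$\Pr(\mu_p(v_a)\le x\mid v_1,\dots,v_{a-1})\le2^Mx^{b/2},\qquad 0\le x\le1.$$

The conditional mean of $\mu_p(v_a)^{-b/4}$ is therefore at most $2^{M+1}$.

Apply the entropy inequality to $f=\frac b4\sum_{a\le R}\log(1/\mu_p(v_a))$ and average over $\Sigma$. For the actual slice this gives

$$\mathbb Ef\le2K^2b^2+R(M+1)\log2.$$

Divide by $bR/4$, use $b\le CR$, and sum over $p$. ∎

## Appendix B. Proof of Lemma 4.2

For real $x,y$,

$$0\le|x+y|-|x|-\operatorname{sign}(x)y\le2(|y|-|x|)_+.$$

Apply this in (4.2), with $x$ the carrier term, and let $\Delta_2$ be the remainder. The fraction of indices $t$ with $|\cos\theta_{ijt}|<\xi$ is at most $C(\xi+1/n)$. This proves (iii).

The average of a periodic function over $n$ equally spaced points differs from its mean by at most its total variation divided by $n$. Also,

$$\frac{\pi\ell}2\cdot\frac1{2\pi}\int_0^{2\pi}\operatorname{sign}(\cos\theta)e^{\mathrm i\ell\theta}\,d\theta=\epsilon_\ell .$$

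So the linear term is $h\Gamma(w)+h\Delta_1$, with $\Delta_1$ as in (ii).

The term without $w$ is $dd^\top-E$. The Fourier series of $|\cos|$ gives

$$\kappa(\phi)=1-\frac\pi{2n}\sum_t\Big|\cos\Big(\frac{2\pi t}n+\phi\Big)\Big|=2\sum_{j\ge1,\ n\mid2j}\frac{(-1)^j\cos2j\phi}{4j^2-1}.$$

This yields the period and the size bound. The variation estimate, applied to the derivative of $|\cos|$, yields the Lipschitz bound. If $4\mid n$, every $j$ in the sum is even. All coefficients are then positive, so $E\succeq0$.

Symmetry follows by replacing $t$ with $-t$. ∎

## Appendix C. Proof of Lemma 4.3

Let $\delta_0$ be small. We approximate $\pm xx^\top$ for real unit $x$, and $-I$, with error $C(K)\delta_0$ and weights at most $C(K,\delta_0)/m$. The lemma then follows by summing over an eigendecomposition of $Y$, choosing $\delta_0$ small, and choosing $m$ large.

Condition on the frames $\tilde u$ in (4.1), which fixes all masses. Write $\mathbb E_U$ for the remaining expectation. Write $\sum^\pm$ for $m^{-1}\sum_{\ell:\epsilon_\ell=\pm1}\sum_a$, with the summand evaluated at $u=u_{\ell,a}$.

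**1. Constant weights.** The matrix $\mathbb E_U\sum^\pm uu^*$ is block-diagonal and scalar on each block. As a function of $\tilde u$, each scalar is an average of $m$ independent variables in $[0,1]$. Their mean is $R/N$, by exchangeability of the blocks.

For unit $y$, the function $\sum^\pm|y^\top u|^2$ is $2/\sqrt m$-Lipschitz in the $U_\ell$. Chebyshev's inequality, Lemma 2.2, and a net therefore give

$$\Big\|\sum\nolimits^\pm\operatorname{Re}uu^*-\frac RNI\Big\|\le\frac C{\sqrt m} \tag{C.1}$$

with probability at least $0.9$. The weight $N/(Rm)$ on the negative harmonics thus approximates $-I$.

**2. Quadratic weights.** Define

$$\gamma_{pp'}=\sum\nolimits^+\frac{\mu_p\mu_{p'}}{s^2}\quad(p\ne p'),\qquad\gamma_{pp}=\sum\nolimits^+\frac{\mu_p^2}{s(s+1)}.$$

By Lemma 4.1 and the inequalities of Markov and Jensen, all these numbers are at least $c(K)/N$ with probability at least $0.95$. Assume this.

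For a real unit vector $x$, let $Y_x=xx^\top-\bigoplus_p(\|x_p\|^2/s)I$. Its diagonal blocks have trace zero, and $\|Y_x-xx^\top\|\le1/s$. Divide block $(p,p')$ of $Y_x$ by $\gamma_{pp'}$ to obtain $B_x$, and put $\psi(u)=u^*B_xu$.

A uniform unit vector $\zeta\in\mathbb C^s$ satisfies

$$\mathbb E\zeta\zeta^*=I/s,\qquad\mathbb E(\zeta^*B\zeta)\zeta\zeta^*=\frac{B+(\operatorname{tr}B)I}{s(s+1)}.$$

Since the blocks of each $u$ are independent under $\mathbb E_U$, it follows that $\mathbb E_U\sum^+\psi(u)uu^*=Y_x$.

Choose real unit vectors $e_p$ with $x_p=\|x_p\|e_p$, and put $\alpha_p=\sqrt N\,e_p^\top u_p$. With the masses fixed, $\psi$ is a quadratic polynomial in $\alpha,\bar\alpha$ with coefficients at most $C(K)$.

Let $\chi:[0,\infty)\to[0,1]$ be $1$-Lipschitz, equal to one on $[0,1]$, and zero on $[2,\infty)$. Put $\psi_T=\psi\,\chi(\|\alpha\|/T)$. Each fixed moment of $\|\alpha\|$, and of $\sqrt N|y^\top u|$ for unit $y$, is bounded in terms of $K$. Since $1-\chi(\xi)\le\xi$, we obtain

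$$\Big\|\mathbb E_U\sum\nolimits^+\psi_T(u)\operatorname{Re}uu^*-Y_x\Big\|\le C(K)/T. \tag{C.2}$$

Take $T=1/\delta_0$. Then $|\psi_T|\le T'$ for some $T'=T'(K,\delta_0)$.

**3. Concentration.** Fix real unit vectors $x,y$, and let $f=\sum^+\psi_T(u)|y^\top u|^2$.

Condition first on all vectors $U_{\ell,p}^*e_p$. This fixes the weights. What remains is Haar measure on the stabilizers of the $e_p$, which are copies of $U(s-1)$. On these groups $f$ is $2T'/\sqrt m$-Lipschitz. Its conditional mean is

$$\frac1N\sum\nolimits^+\psi_T(u)\Big[\Big|\sum_p(e_p^\top y_p)\alpha_p\Big|^2+\sum_p\|y_p^\perp\|^2\frac{N\mu_p-|\alpha_p|^2}{s-1}\Big],$$

where $y_p^\perp$ is the part of $y_p$ orthogonal to $e_p$.

Each summand is $C(K,\delta_0)$-Lipschitz in $\alpha$, because $\psi_T$ has bounded support. By Bessel's inequality, the vector of all the $\alpha$'s is $\sqrt N$-Lipschitz in the $U_\ell$. The conditional mean is therefore $C(K,\delta_0)/\sqrt m$-Lipschitz.

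Two applications of Lemma 2.2 give

$$\Pr\nolimits_U(|f-\mathbb E_Uf|>\delta_0)\le4e^{-c(K,\delta_0)mN}.$$

For large $m$, a union bound covers a $\delta_0$-net of $x$ and a $1/4$-net of $y$, with failure probability at most $e^{-N}$.

For $x$ in the net, use the weights $(T'\pm\psi_T)/m$ on the positive harmonics and $T'/m$ on the negative ones. By (C.1), (C.2), and the last bound, these approximate $\pm xx^\top$ within $C(K)\delta_0$ when $m$ and $N$ are large. For any other $x$, use a nearest net point. All the required events hold together with probability at least $3/4$. ∎

## Appendix D. Proof of Theorem 3.1

Choose $m$ by Lemma 4.3 with $\delta=1/20$. Constants here depend only on $K$ and $q$.

**1. A carrier without very small entries.** By Lemma 4.1, all masses of the carrier exceed some $c$ with probability at least $1/2$. The squared moduli of a uniform unit vector in $\mathbb C^s$ are uniform on the simplex. They all exceed $\xi\le1/s$ with probability $(1-s\xi)^{s-1}$.

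Thus, for a small constant $c_0$ and large $N$,

$$\Pr\big(d_{\min}\ge c_0\sqrt{\log N}/N\big)\ge\tfrac12N^{-1/4}.$$

This event is independent of the event in Lemma 4.3. There are at least $N^{3/4}$ disjoint families. With probability at least $1-e^{-3\sqrt N/8}$, one of them satisfies both events. Fix that family.

**2. The error terms.** Write $A=dd^\top+h(\Gamma(w)+M(w))$, with weights in $[0,2]$. Every row of $(\eta_{ij})$ has Euclidean norm at most $Ch$.

Lemma 4.2 gives $\|E\|\le C/n^2$. Bounding the other two error terms by their largest absolute row sums yields

$$\|M(w)\|\le C\Big(\frac1{hn^2}+\frac h{d_{\min}^2}+\frac{\sqrt N}n\Big).$$

Take $h=d_{\min}/n$. Since $d_{\min}\le N^{-1/2}$, the right side is at most $C/(nd_{\min})$. By the hypothesis on $n$, this is at most $\delta$.

**3. Exact correction.** Let $\mathcal U\ni\mathbf 1$ be any subspace of dimension $q$. Let $\Pi$ be its orthogonal projector, and let $\Pi^\perp=I-\Pi$. For symmetric $M$ with $\|M\|\le\delta$, let $\Phi(M)$ be the set of weights in $[0,2]$ such that

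$$(\Gamma(w)+M)\Pi=0,\qquad\|\Gamma(w)+M+\Pi^\perp\|\le\tfrac12.$$

This set is compact and convex, and $\Phi$ has closed graph. We show that $\Phi(M)$ is nonempty.

Lemma 4.3 gives weights $w^0$ in $[0,1]$ with $\Gamma(w^0)+M=-\Pi^\perp+M_0$ and $\|M_0\|\le2\delta$.

Given $M_j$, the matrix $M_j-\Pi^\perp M_j\Pi^\perp$ has rank at most $2q$ and norm at most $2\|M_j\|$. After scaling, the lemma gives weights $w^{j+1}$ in $[0,2\|M_j\|]$ with

$$\Gamma(w^{j+1})=\Pi^\perp M_j\Pi^\perp-M_j+M_{j+1},\qquad\|M_{j+1}\|\le2\delta\|M_j\|.$$

Then $\sum_j\|M_j\|\le1/9$. The weights $w=\sum_jw^j$ lie in $[0,2]$ and satisfy

$$\Gamma(w)+M=-\Pi^\perp+\Pi^\perp\Big(\sum_jM_j\Big)\Pi^\perp.$$

Hence $w\in\Phi(M)$.

Kakutani's theorem [6] states that a set-valued self-map of a nonempty compact convex Euclidean set has a fixed point if it has closed graph and nonempty convex values. Applied to $w\mapsto\Phi(M(w))$, it gives an attainable matrix

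$$A=dd^\top-B,\qquad B\succeq0,\qquad\ker B=\mathcal U.$$

**4. The cut and the embedding.** Since $B\mathbf 1=0$, we have $A\mathbf 1=(d^\top\mathbf 1)d$. For any partition into $q$ nonempty groups,

$$\operatorname{NCut}_A(S_1,\dots,S_q)=q-1+\sum_g\frac{\mathbf 1_{S_g}^\top B\mathbf 1_{S_g}}{\operatorname{vol}(S_g)}.$$

Let $\mathcal U$ be spanned by the indicators of the prescribed groups. The last sum vanishes for that partition and is positive for every other. This proves (i).

For general $\mathcal U$, the vector $\mathbf 1$ has eigenvalue $\lambda=0$. The vectors $y\in\mathcal U$ with $d^\top y=0$ have eigenvalue $1$. A nonzero $y$ that is $D$-orthogonal to $\mathcal U$ has $d^\top y=0$, so $y^\top Ay=-y^\top By<0$. All remaining eigenvalues therefore exceed $1$. This proves (ii). ∎

## Appendix E. Proof of Theorem 3.3

We choose constants in the following order:

1. a small $\varepsilon\le\beta$, depending on $K,q,\beta$;
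2. $m$, from Lemma 4.3 with $\delta=\varepsilon$;
3. small $h_0$ and $\rho$;
4. a large number $F$ of disjoint families;
5. lower bounds for $n$ and $N$.

Put $h=h_0/N$.

**1. Good families.** Call a family *good* if it satisfies the conclusion of Lemma 4.3, if

$$\sum_i1/d_i\le C_KN^{3/2}, \tag{E.1}$$

and if all weights in $[0,1]$ satisfy

$$\|\Delta_1\|\le\varepsilon,\qquad\sum_{i,j}[\Delta_2]_{ij}\le\varepsilon hN. \tag{E.2}$$

We show that a family is good with probability at least $1/2$. In this step, $C$ depends only on $K$ and $m$.

Given the masses, $\mathbb E(1/d_i)\le3\sqrt{s/\mu_p}$ for $i$ in block $p$. By Lemma 4.1 and Markov's inequality, (E.1) holds with probability at least $0.95$ for a suitable $C_K$ depending only on $K$.

For fixed weights, each $W_\ell$ is $2$-Lipschitz in $U_\ell$, and its off-diagonal entries have $\mathbb E_U$-mean zero. At a unit vector, the quadratic form of the off-diagonal part of $\Delta_1$ is thus centered and $C/n$-Lipschitz. The diagonal part has norm at most $C/n$.

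By convexity, it suffices to consider the $2^{2mR}$ vertices of the weight cube. Lemma 2.2 and a net give $\|\Delta_1\|\le C/n$ for all weights, with probability at least $1-e^{-N}$.

For $\Delta_2$, note that $\eta_{ij}\le C_0h$ with $C_0=C_0(m)$. By Lemma 4.2(iii) and (E.1),

$$\sum_i[\Delta_2]_{ii}\le Ch\sum_i\big(\sqrt h/d_i+1/n\big)\le ChN\big(\sqrt{h_0}+1/n\big).$$

Write $\sum'$ for $n^{-1}\sum_t\sum_{i\ne j}$. Given $d$, we have $\Pr(z_{ijt}\le\xi)\le\xi/(d_id_j)$ for $i\ne j$. Hence, under (E.1), every nonincreasing $f\ge0$ satisfies

$$\mathbb E_\phi\sum\nolimits'f(z_{ijt})\le CN^3\int_0^\infty f.$$

Let $\sigma=h/\sqrt N$. With conditional probability at least $0.95$,

$$\sum\nolimits'\mathbf 1\{z_{ijt}\le C_0h\}\le Ch_0N^2,\qquad\sum\nolimits'\min\{\sigma,\sigma^3/z_{ijt}^2\}\le Ch_0hN. \tag{E.3}$$

Fix such a carrier and put $\Psi=\sum'(\eta_{ij}-z_{ijt})_+$. For fixed weights and $i\ne j$, Lemma 2.2 gives $\mathbb E_U\eta_{ij}^3\le C\sigma^3$. Since $(\eta-z)_+\le\min\{\eta,\eta^3/z^2\}$, we obtain $\mathbb E_U\Psi\le Ch_0hN$.

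Only terms with $z_{ijt}\le C_0h$ can contribute to $\Psi$. By (E.3) and Cauchy–Schwarz, $\Psi$ is $C\sqrt{h_0}\,hN$-Lipschitz in the $U_\ell$. It is also convex in the weights. A union bound over the vertices gives $\Psi\le C\sqrt{h_0}\,hN$ for all weights, with probability at least $1-e^{-N}$.

Thus (E.2) holds for small $h_0$ and large $n$. The failure probabilities sum to less than $1/2$.

We also record that (E.1) and Cauchy–Schwarz give, for every set $S$,

$$d(S)\ge|S|^2/(C_KN^{3/2}). \tag{E.4}$$

**2. A suitable family for each partition.** Divide the circle $\mathbb R/(2\pi/n)\mathbb Z$ into $J=\lceil\rho N\rceil$ equal arcs. Let $I_j$ be the set of samples whose phase lies in arc $j$. For a fixed partition $S$, put $\alpha_g=d(S_g)/(d^\top\mathbf 1)$ and

$$\Lambda=\sum_{g,j}\big|d(S_g\cap I_j)-\alpha_gd(I_j)\big|.$$

Given $d$, each difference is centered and has variance at most $1/J$. So $\mathbb E\Lambda\le q\sqrt J$. Changing $\phi_i$ changes $\Lambda$ by at most $4d_i$. The bound

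$$\Lambda\le(q+1)\sqrt J \tag{E.5}$$

therefore fails with probability at most $e^{-\rho N/8}$.

The probability that some partition violates (E.5) in at least $F/4$ families is at most $q^N2^Fe^{-\rho NF/32}$. For large $F$ and $N$, this is below $\beta/2$. Also, more than $F/4$ families are good with probability at least $1-\beta/2$.

So, with probability at least $1-\beta$, every partition has a good family satisfying (E.5). Fix a $2\beta$-balanced partition $S$ and such a family.

**3. A nearby partition that the carrier does not penalize.** For symmetric $M$ with $\mathbf 1^\top M\mathbf 1>0$, define

$$Q_M(x)=\frac{(x^\top M\mathbf 1)^2}{\mathbf 1^\top M\mathbf 1}-x^\top Mx=-\min_{\tau\in\mathbb R}(x-\tau\mathbf 1)^\top M(x-\tau\mathbf 1).$$

If $M$ is entrywise nonnegative and $x\in[0,1]^N$, the minimizing $\tau$ lies in $[0,1]$.

Let $A^0=dd^\top-E$ and $Q=Q_{A^0}$. For any $x$, choose $\tau$ so that $\tilde x=x-\tau\mathbf 1$ is orthogonal to $d$. Then

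$$Q(x)=\tilde x^\top E\tilde x+\frac{(\tilde x^\top E\mathbf 1)^2}{\mathbf 1^\top A^0\mathbf 1}.$$

Since $E\succeq0$, and $\mathbf 1^\top E\mathbf 1\le\mathbf 1^\top A^0\mathbf 1$ for large $n$,

$$0\le Q(x)\le2\tilde x^\top E\tilde x. \tag{E.6}$$

At the $i$th coordinate vector this is at most $Cd_i^2/n^2$. Hence $\operatorname{tr}Q\le C/n^2$.

In each $I_j$, move fractions of the samples of overrepresented groups to underrepresented groups. This gives vectors $y_g\in[0,1]^N$ with

$$\sum_gy_g=\mathbf 1,\qquad\sum_{i\in I_j}d_i\big(y_g(i)-\alpha_g\big)=0\quad\text{for all }g,j.$$

The total $d$-mass moved is $\Lambda/2$.

Consider the quadratic form of $E$ at $y_g-\alpha_g\mathbf 1$. Replacing each phase by the center of its arc makes this form zero, and changes each value of $\kappa$ by at most $C/(n^2J)$. By (E.6), $Q(y_g)\le C/(\rho n^2)$.

Now assign each sample $i$ independently to group $g$ with probability $y_g(i)$. Rounding adds at most $\operatorname{tr}Q$ to the expected value of $Q$ for each group. By Markov's inequality, some outcome $S'$ has $\sum_gQ(\mathbf 1_{S'_g})\le C/(\rho n^2)$ and moves $d$-mass at most $3\Lambda/2$.

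By (E.4) and (E.5), at most $C\rho^{1/4}N$ samples move. For small $\rho$ and large $n$, therefore, $S'$ differs from $S$ on at most $\varepsilon N$ samples and satisfies

$$Q(\mathbf 1_{S'_g})\le\varepsilon h_0=\varepsilon hN. \tag{E.7}$$

In particular, $S'$ is $\beta$-balanced.

**4. Comparison of cuts.** Let $\Pi$ project onto the span of the indicators of $S$. Choose weights in $[0,1]$ with $\|\Gamma(w)+\Pi^\perp\|\le\varepsilon$, and let $A$ be the matrix (4.2).

By (4.3) and (E.2), every $y\in[-1,1]^N$ satisfies

$$\big|y^\top Ay-y^\top A^0y+h\|\Pi^\perp y\|^2\big|\le3\varepsilon hN.$$

Take $y=x-\tau\mathbf 1$ and minimize over $\tau\in[0,1]$. Since $\Pi^\perp\mathbf 1=0$, every indicator $x$ satisfies

$$\big|Q_A(x)-Q(x)-h\|\Pi^\perp x\|^2\big|\le3\varepsilon hN. \tag{E.8}$$

The volume of a set $T$ is $d(T)(d^\top\mathbf 1)(1+O(n^{-2}))+O(1)$. By (E.4), sets of at least $\beta N$ samples have volume between $c_1N$ and $2N$, where $c_1$ depends only on $K$ and $\beta$. Moreover, for any $\beta$-balanced partition with indicators $x_g$,

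$$\operatorname{NCut}_A=q-1+\sum_g\frac{Q_A(x_g)}{x_g^\top A\mathbf 1}.$$

By (E.7) and (E.8), the value at $S'$ is at most $q-1+5q\varepsilon h/c_1$. Let $\hat S$ be any minimizer among $\beta$-balanced partitions. Applying (E.8) to $\hat S$ and using $Q\ge0$ gives

$$\sum_g\|\Pi^\perp\mathbf 1_{\hat S_g}\|^2\le16q\varepsilon N/c_1<\beta N,$$

by the choice of $\varepsilon$. The left side equals

$$\sum_f\Big(|S_f|-\sum_g\frac{|S_f\cap\hat S_g|^2}{|S_f|}\Big)\ge\sum_f\Big(|S_f|-\max_g|S_f\cap\hat S_g|\Big).$$

Map each $S_f$ to a group of $\hat S$ that meets it most. This misplaces fewer than $\beta N$ samples. Every $\hat S_g$ has at least $\beta N$ samples, so the map is onto, and hence is a relabeling. ∎

## Appendix F. Proof of Proposition 3.4

For each nonempty set $S$ of samples, the matrix with first row $\mathbf 1_S^\top$ and all other rows zero lies in the support of the law of a complex slice. The projector onto the leading right singular vector is continuous at this matrix.

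The slices with $0<k<n/2$ and $k$ coprime to $n$ are independent, and their number tends to infinity. Up to scale, their law does not depend on $n$. Fix $\varepsilon'>0$. With probability tending to one, each $S$ therefore has its own such frequency at which $H_k=|S|\,v_{k,1}v_{k,1}^*$ is entrywise within $\varepsilon'$ of $\mathbf 1_S\mathbf 1_S^\top$.

Apply Lemma 2.1 to the groups of any partition. The affinity is entrywise within $N\varepsilon'$ of $c_n$ times the same-group matrix, where $c_n=n^{-1}\sum_t|\cos(2\pi t/n)|\ge1/2$. Take $\varepsilon'=\varepsilon/(2N)$. ∎

## References

[1] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[2] E. J. Candès and X. Li, *Solving quadratic equations via PhaseLift when there are about as many equations as unknowns*, Found. Comput. Math., 14 (2014), pp. 1017–1026.

[3] M. Ding, X.-L. Zhao, J.-H. Yang, Z. Zhou, and M. K. Ng, *Bilateral tensor low-rank representation for insufficient observed samples in multidimensional image clustering and recovery*, SIAM J. Imaging Sci., 18 (2025), pp. 20–59.

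[4] D. Gross, *Recovering low-rank matrices from few coefficients in any basis*, IEEE Trans. Inform. Theory, 57 (2011), pp. 1548–1566.

[5] R. Heckel and H. Bölcskei, *Robust subspace clustering via thresholding*, arXiv:1307.4891, 2013.

[6] S. Kakutani, *A generalization of Brouwer's fixed point theorem*, Duke Math. J., 8 (1941), pp. 457–459.

[7] M. Kilmer and C. Martin, *Factorization strategies for third-order tensors*, Linear Algebra Appl., 435 (2011), pp. 641–658.

[8] G. Liu, Z. Lin, and Y. Yu, *Robust subspace segmentation by low-rank representation*, in Proc. ICML, 2010, pp. 663–670.

[9] G. Liu and S. Yan, *Latent low-rank representation for subspace segmentation and feature extraction*, in Proc. ICCV, 2011, pp. 1615–1622.

[10] E. S. Meckes and M. W. Meckes, *Spectral measures of powers of random matrices*, Electron. Commun. Probab., 18 (2013), no. 78.

[11] D. Park, C. Caramanis, and S. Sanghavi, *Greedy subspace clustering*, arXiv:1410.8864, 2014.

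[12] J. Shi and J. Malik, *Normalized cuts and image segmentation*, IEEE Trans. Pattern Anal. Mach. Intell., 22 (2000), pp. 888–905.

[13] V. Voroninski, *Quantum tomography from few full-rank observables*, preprint, 2013.

[14] H. Zhang, Z. Lin, and C. Zhang, *A counterexample for the validity of using nuclear norm as a convex surrogate of rank*, in Proc. ECML PKDD, 2013, pp. 226–241.

[15] H. Zhang, Z. Lin, C. Zhang, and J. Gao, *Robust latent low rank representation for subspace clustering*, Neurocomputing, 145 (2014), pp. 369–373.

[16] P. Zhou, C. Lu, J. Feng, Z. Lin, and S. Yan, *Tensor low-rank representation for data recovery and clustering*, IEEE Trans. Pattern Anal. Mach. Intell., 43 (2021), pp. 1718–1732.
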